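\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}
\title{Coherence of large networks under momentum and averaging:\\ memory is worth exactly one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noisy agents that use static feedback from local relative measurements cannot stay coherent on a low-dimensional lattice. For consensus ($p=1$) and vehicular formations ($p=2$) on the torus $\mZ_N^d$, the variance per agent grows like $N^{2p-d}$ when $d<2p$. We settle the question of whether linear controllers with internal dynamics of arbitrary order can do better. A fixed controller of finite order cannot. However, a bank of $O(\log N)$ averaged heavy-ball filters, with nearest-neighbor interactions, bounded gains and bounded control effort, attains in dimension $d$ the static rate of dimension $d+1$. No local controller with bounded gains does better. For consensus on a ring, the variance drops from $N$ to $\log N$. If the agents cannot exchange internal states, the optimal rates are the same except in dimension $2p-1$, where the optimum is $\log^2N$.
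\end{abstract}

\section{Introduction}

This paper concerns the following stochastic control problem. Agents indexed by the torus $\mZ_N^d$ evolve according to
\begin{equation}\label{plant}
x_k^{(p)}(t)=u_k(t)+w_k(t),\qquad k\in\mZ_N^d,
\end{equation}
where $x_k^{(p)}$ is the $p$-th time derivative, $u_k$ is the control, and the $w_k$ are independent standard white noises. The case $p=1$ is the consensus problem and the case $p=2$ is the vehicular formation problem. Each agent measures only the differences between its own state and those of nearby agents. Starting from the zero state, the incoherence and the control effort are
\begin{equation}\label{VU}
V_N=\lim_{t\to\infty}\frac1{N^d}\sum_k\mE\big(x_k(t)-x_{\rm av}(t)\big)^2,\qquad
U_N=\lim_{t\to\infty}\frac1{N^d}\sum_k\mE\,u_k(t)^2,
\end{equation}
where $x_{\rm av}$ is the network average. The goal is to keep $V_N$ small while $U_N$ stays bounded.

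\citet{bamieh} showed that the best order of $V_N$ under static feedback is $S_{2p}(N)$, where
\[
S_a(N)=\begin{cases}N^{a-d},&d<a,\\ \log N,&d=a,\\ 1,&d>a.\end{cases}
\]
Thus bounded variance requires three dimensions for consensus and five for formations. It is natural to ask whether memory in the controllers removes this limitation. \citet{tegling} proved that a fixed controller with one internal state per agent does not. \citet{jensen} returned to controllers of arbitrary order and showed that a convex formulation through local closed loops is infeasible under relative measurements. To our knowledge, the question for arbitrary order has remained open.

We answer it with ideas from the analysis of stochastic gradient descent with momentum (SGDM) by \citet{tang}. They write SGDM as a linear system for the position and a momentum buffer, with the noise placed in the position equation, and study it one Hessian eigenvalue at a time. They find that momentum permits much larger learning rates, that beyond a critical momentum weight all modes decay at one rate, and that averaging retains only the static gain of the system. Static consensus is a noisy gradient flow for the Laplacian energy, so these findings suggest controllers for \eqref{plant}. Our contributions are as follows.

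\begin{enumerate}
\item We prove that every fixed controller of finite order has $V_N\ge cS_{2p}(N)$. An improvement therefore requires a memory whose length grows with the network.

\item We show that momentum buffers with long memory break the static limit, without any communication between agents. One buffer improves $N$ to $N^{1/3}$ for consensus on a ring, and $N^3$ to $N^2$ for a platoon. With $O(\log N)$ buffers the variance is of order $S_{2p-1}(N)$, except that it is $\log^2N$ when $d=2p-1$. We prove a matching lower bound for all communication-free controllers with bounded effort, whatever their order and gains.

\item We show that averaged heavy-ball filters, which exchange states between neighbors, attain $S_{2p-1}(N)$ in every dimension. This is optimal among local controllers with bounded gains. As a function of $N$, it is the static rate in dimension $d+1$.
\end{enumerate}

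Table \ref{tab} lists the resulting rates. Each entry is both an upper and a lower bound.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc|cccc}
&\multicolumn{2}{c|}{Consensus}&\multicolumn{4}{c}{Vehicular formation}\\
Dimension $d$&1&2&1&2&3&4\\ \hline
Fixed controller of any finite order&$N$&$\log N$&$N^3$&$N^2$&$N$&$\log N$\\
Tuned to $N$, no communication&$\log^2N$&$1$&$N^2$&$N$&$\log^2N$&$1$\\
Tuned to $N$, local communication&$\log N$&$1$&$N^2$&$N$&$\log N$&$1$
\end{tabular}
\caption{Optimal order of $V_N$ with bounded gains and effort. In higher dimensions all rates are $1$.}
\label{tab}
\end{table}

\subsection{Related Works}

The closest works are \citet{bamieh}, \citet{tegling} and \citet{jensen}. Better scalings are known when some absolute information is available, through absolute measurements \citep{bamieh,tegling} or a leader \citep{lin}. We use none. \citet{pates17} proved limitations for platoons that are caused by measurement noise, whereas the measurements here are exact.

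Momentum has long been used to speed up distributed averaging \citep{muthu,oreshkin}. \citet{mohammadi} studied accelerated averaging on tori and found that acceleration amplifies noise. In their model the disturbance is itself carried forward by the momentum. In ours the buffer accumulates only gradients.

Our constructions combine the heavy-ball method \citep{polyak64} with averaging \citep{pj}, as in \citet{tang}. Sums of first-order filters with geometrically spaced poles are the classical way to approximate a fractional integrator \citep{bode,oustaloup}. \citet{lucas} used several momentum buffers to damp oscillations in optimization. One of our lower bounds is related to Bode's integral, which was applied to vehicle strings by \citet{seiler} and \citet{pates18}. Another uses a finite speed of propagation, in the spirit of \citet{lieb}.

\section{Preliminaries}

Let $y_k$ be the vector of relative measurements $x_k^{(a)}-x_{k+l}^{(a)}$ with $0\le a<p$ and $0<|l|_\infty\le q$. The range $q$ is fixed and $N>2q$. We use the following assumptions.

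\medskip
\noindent{\bf (A1).} Agent $k$ has an internal state $\zeta_k\in\mR^r$, and for real matrices $A_l,B,F_l,D$,
\begin{equation}\label{ctrl}
\dot\zeta_k=\sum_{|l|_\infty\le q}A_l\zeta_{k+l}+By_k,\qquad
u_k=\sum_{|l|_\infty\le q}F_l\zeta_{k+l}+Dy_k.
\end{equation}
We call $r$ the \emph{order}. The controller is \emph{communication-free} if $A_l=0$ and $F_l=0$ for all $l\neq0$.

\medskip
The spatial Fourier transform splits the closed loop into modes $\theta\in\Theta_N=\frac{2\pi}N\mZ^d\cap(-\pi,\pi]^d$. Mode $\theta$ has state $(\hat x,\dots,\hat x^{(p-1)},\hat\zeta)$ and a system matrix $\cA(\theta)$ whose entries are trigonometric polynomials.

\medskip
\noindent{\bf (A2).} The controller is stabilizing on tori of all sizes: $\cA(\theta)$ is Hurwitz for every nonzero $\theta\in\bigcup_{M>2q}\Theta_M$.

\medskip
\noindent{\bf (A3).} The effort satisfies $U_N\le\overline U$.

\medskip
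\noindent{\bf (A3').} The gain is at most $b$: in each scalar equation of \eqref{ctrl}, the absolute values of the coefficients sum to at most $b$.

\medskip
Assumption (A1) extends the relative-feedback models of \citet{bamieh} and \citet{tegling} to any order. Assumption (A2) is the usual admissibility requirement. A controller may be tuned for one size, but adding agents must not destabilize it. By continuity, (A2) implies that $\cA(\theta)$ has no eigenvalue with positive real part for any real $\theta$. Assumptions (A3) and (A3') are two ways to exclude high-gain feedback. Our controllers satisfy both, and each lower bound uses at most one.

Write $\hat u=-K(s,\theta)\hat x$ for the transfer function of the controller. Since the measurements are relative, $K(s,0)=0$. With $A(\theta)=\sum_lA_l\ee^{\ii l\cdot\theta}$, a Schur complement gives
\begin{equation}\label{det}
\det(sI-\cA(\theta))=\det(sI-A(\theta))\,\big(s^p+K(s,\theta)\big).
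\end{equation}
The transfer functions from $\hat w$ to $\hat x$ and to $-\hat u$ are $G_\theta=1/(s^p+K)$ and $T_\theta=KG_\theta=1-s^pG_\theta$. Let $\norm G^2=\frac1{2\pi}\int_\mR|G(\ii\omega)|^2d\omega$, which is also the squared $L^2(0,\infty)$ norm of the impulse response. Under (A2),
\begin{equation}\label{modes}
V_N=\frac1{N^d}\sum_{\theta\in\Theta_N\setminus\{0\}}\norm{G_\theta}^2,\qquad
U_N=\frac1{N^d}\sum_{\theta\in\Theta_N\setminus\{0\}}\norm{T_\theta}^2.
\end{equation}

We normalize the Laplacian as $(\cL x)_k=\frac1{4d}\sum_{l\sim k}(x_k-x_l)$, where the sum is over nearest neighbors. Its eigenvalues are $\nu(\theta)^2=\frac1d\sum_i\sin^2(\theta_i/2)\le1$, and $\nu(\theta)\ge|\theta|/(\pi\sqrt d)$. Counting lattice points shows that, for fixed $a,\epsilon>0$ and large $N$,
\begin{equation}\label{count}
\frac1{N^d}\sum_{\theta\in\Theta_N,\ 0<|\theta|\le\epsilon}|\theta|^{-a}\asymp S_a(N).
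\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line. In the upper bounds they depend only on $d$.

\begin{example}\label{ex}
The static laws $u=-\cL x$ for $p=1$ and $u=-\cL x-\cL\dot x$ for $p=2$ give $\norm{G_\theta}^2=\frac12\nu^{-2p}$, so $V_N\asymp S_{2p}(N)$. Now take $p=d=1$ and add one momentum buffer with friction $\beta\in(0,1]$:
\[
\dot m=-\beta m+\cL x,\qquad u=-\cL x-m.
\]
The standard formula for second-order systems gives
\[
\norm{G_\theta}^2=\frac1{2(\beta+\nu^2)}+\frac{\beta^2}{2\nu^2(1+\beta)(\beta+\nu^2)},\qquad
\norm{T_\theta}^2=\frac{\nu^2(1+\beta+\nu^2)}{2(\beta+\nu^2)}\le\frac32.
\]
Hence $V_N\le C(\beta^{-1/2}+\beta N)$. The effective learning rate $1+1/\beta$ can be made large at bounded effort, and $\beta=N^{-2/3}$ gives $V_N\le CN^{1/3}$.
\end{example}

\section{Finite-size Coherence Rates for Dynamic Feedback}

We first treat controllers that do not depend on $N$. We then allow the controller to be tuned to $N$ and find the optimal rate without communication. All proofs are in the appendices.

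\subsection{The rates for a fixed controller}

\begin{theorem}\label{thm:fixed}
Fix a controller of any finite order that satisfies (A1) and (A2). There are $c>0$ and $N_0$, depending on the controller, such that $V_N\ge cS_{2p}(N)$ for all $N\ge N_0$.
\end{theorem}

The reason is that the total damping of the slow eigenvalues of $\cA(\theta)$ is a smooth nonnegative function that vanishes at $\theta=0$. It is therefore $O(|\theta|^2)$. The implied constant depends on the slowest internal time scale of the controller, which is what Example \ref{ex} exploits.

\subsection{The rates for momentum without communication}

Put $v=x^{(p-1)}$. Choose frictions $\beta_j\in(0,1]$ and weights $\kappa_j\ge0$ with $\sum_{j=1}^r\kappa_j\le1$. The momentum controller is
\begin{equation}\label{mom}
\dot m_j=-\beta_jm_j+\cL v\quad(1\le j\le r),\qquad
u=-(p-1)\cL x-\cL v-\sum_{j=1}^r\kappa_jm_j.
\end{equation}

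\begin{theorem}\label{thm:mom}
The controller \eqref{mom} is communication-free and satisfies (A1), (A2) and (A3') with $q=1$ and $b=2$. For $\theta\ne0$ and $\nu=\nu(\theta)$,
\[
\norm{G_\theta}^2\le\frac C{\nu^{2p-2}\,\delta(\nu)},\qquad\norm{T_\theta}^2\le C,
\qquad\text{where}\quad
\delta(\nu)=\nu^2+\sum_{j=1}^r\kappa_j\frac{\beta_j\nu^2}{\beta_j^2+\nu^2}.
\]
In particular $U_N\le C$.
\end{theorem}

The function $\delta$ is the damping of the mode. Static feedback supplies $\nu^2$, and buffer $j$ supplies about $\kappa_j\nu$ to the modes with $\nu\approx\beta_j$. The next two corollaries specify the parameters.

\begin{corollary}[Small order]\label{cor:few}
Let $d=1$.
\begin{itemize}
\item For $p=1$ and any $r\ge1$, the choice $\beta_j=N^{-2j/(2r+1)}$, $\kappa_j=1/r$ gives $V_N\le Cr^2N^{1/(2r+1)}$.
\item For $p=2$, the choice $r=1$, $\beta_1=1/N$, $\kappa_1=1$ gives $V_N\le CN^2$.
\end{itemize}
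\end{corollary}

From now on let $J=\lceil\log_2(N\sqrt d)\rceil$, and define
\[
W(N)=\begin{cases}\log^2N,&d=2p-1,\\ S_{2p-1}(N),&d\ne2p-1.\end{cases}
\]

\begin{corollary}[Logarithmic order]\label{cor:many}
Let $r=J$ and $\beta_j=2^{-j}$, and let $\kappa_j$ be proportional to $2^{j(2p-1-d)/2}$ with sum one. Then $V_N\le CW(N)$.
\end{corollary}

In dimension $2p-1$ all scales contribute equally, and the total weight has to be shared among them. The next theorem shows that no communication-free design avoids this loss.

\begin{theorem}\label{thm:free}
There are $c>0$ and $N_0$, depending only on $d$, $q$ and $\overline U$, such that for $N\ge N_0$ every communication-free controller satisfying (A1)--(A3) has $V_N\ge cW(N)$.
\end{theorem}

Theorem \ref{thm:free} places no bound on the order or the gains. The controller may depend on $N$, weight its neighbors asymmetrically, and be unstable in open loop.

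\paragraph{Comparison to existing results.}
For the dependence on $N$ under relative measurements, Theorem \ref{thm:fixed} extends the lower bounds of \citet{bamieh} ($r=0$) and \citet{tegling} ($r=1$) to all $r$. The static bound of \citet{bamieh} also holds for gains that depend on $N$, provided the effort is bounded. Corollary \ref{cor:few} shows that this stronger statement fails already for $r=1$.

\section{Acceleration by Averaging and Its Optimality}

We now let neighbors exchange internal states. Averaging then removes the extra logarithm.

\subsection{Averaged momentum with local communication}

For $\beta_j=2^{-j}$ and $1\le j\le J$, consider
\begin{equation}\label{avg}
\begin{gathered}
\dot m_j=-\beta_jm_j+\cL(v-z_j),\qquad
\dot z_j=-\beta_jz_j+m_j,\qquad
\dot{\bar z}_j=\beta_j(z_j-\bar z_j),\\
u=-\frac{p-1}{16}\cL x-\frac1{32}\sum_{j=1}^J\beta_j\bar z_j.
\end{gathered}
\end{equation}
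Eliminating $m_j$ gives the heavy-ball equation
\[
\ddot z_j+2\beta_j\dot z_j+\nabla f_j(z_j)=0,\qquad
f_j(z)=\tfrac12(z-v)^\top\cL(z-v)+\tfrac12\beta_j^2|z|^2.
\]
The minimizer of $f_j$ is the deviation of $v$ from a local average over distances of order $1/\beta_j$. The friction is the critical one, the continuous-time form of the tuning in \citet{tang}, so every mode of $z_j$ relaxes at rate $\beta_j$. The state $\bar z_j$ is an exponential average of $z_j$.

\begin{theorem}\label{thm:avg}
The controller \eqref{avg} has order $3J$ and satisfies (A1), (A2) and (A3') with $q=1$ and $b=2$. Whenever $\nu=\nu(\theta)\ge2^{-J}$,
\begin{equation}\label{avgbound}
\norm{G_\theta}^2\le C\nu^{1-2p},\qquad\norm{T_\theta}^2\le C\nu.
\end{equation}
Consequently $V_N\le CS_{2p-1}(N)$ and $U_N\le C$.
\end{theorem}

\begin{remark}
All filters with $\beta_j\ll\nu$ resonate at the frequency $\nu$. Without averaging, each term $\beta_jz_j$ would have gain about $\nu/2$ there, and these gains would add up over the scales. Averaging keeps the static gain and lowers the peak to $O(\beta_j)$, which is summable. The scales therefore no longer compete for weight.
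\end{remark}

\begin{remark}
The proof of \eqref{avgbound} uses only the eigenvalue $\nu^2$. Take any connected undirected graph on $n$ nodes with Laplacian eigenvalues $0<\lambda_2\le\dots\le\lambda_n\le1$, and choose $J\ge1$ with $4^{-J}\le\lambda_2$. Then \eqref{avg} has variance at most $Cn^{-1}\sum_{i\ge2}\lambda_i^{1/2-p}$, compared with $\frac12n^{-1}\sum_{i\ge2}\lambda_i^{-p}$ for the static laws of Example \ref{ex}.
\end{remark}

\subsection{A lower bound for all orders}

\begin{theorem}\label{thm:cone}
There are $c>0$ and $N_0$, depending only on $d$, $q$ and $b$, such that for $N\ge N_0$ every controller satisfying (A1) and (A3') has $V_N\ge cS_{2p-1}(N)$. This remains true if the matrices in \eqref{ctrl} vary from agent to agent.
\end{theorem}

\begin{remark}
Here (A3') cannot be replaced by (A3). For $p=1$, the controller $\dot z=\gamma\cL(x-z)$, $u=-z$ has $\norm{G_\theta}^2=\frac12+\frac1{2\gamma\nu^2}$ and $\norm{T_\theta}^2=\frac12$. As $\gamma\to\infty$, communication becomes instantaneous and the controller is in effect centralized.
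\end{remark}

\section{Conclusion}

We have determined how coherent a lattice network can be under linear local feedback from relative measurements, for controllers of arbitrary order. A fixed finite memory does not change the static rates. A memory that grows with the network gains exactly one dimension, and $O(\log N)$ states per agent suffice. Communication matters only in dimension $2p-1$, where it saves one logarithm.

Several questions remain. We have not shown that the exponent $1/(2r+1)$ in Corollary \ref{cor:few} is optimal for a given order $r$. The constants in Theorem \ref{thm:avg} are large and have not been optimized. It would also be useful to treat noise in the exchanged states, and nonlinear controllers.

\appendix

\section{Proofs of the coherence rates for dynamic feedback}

\subsection{Proof of Theorem \ref{thm:fixed}}

Constants in this proof depend on the controller. The impulse response of $G_\theta$ is $g_\theta(t)=\mathbf e_1^\top\ee^{t\cA(\theta)}\mathbf e_p$, where the $\mathbf e_i$ are the coordinate vectors. At $\theta=0$ the measurements vanish. Hence $g_0(t)=t^{p-1}$, and $0$ is an eigenvalue of $\cA(0)$.

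Fix a closed disc centered at $0$ that contains no other eigenvalue of $\cA(0)$. For small $\theta$, call the eigenvalues $s_1,\dots,s_m$ of $\cA(\theta)$ in this disc \emph{slow}. Their number is constant. By the argument principle, $\Sigma_1(\theta)=\sum_is_i$ and $\Sigma_2(\theta)=\sum_is_i^2$ are analytic near $\theta=0$, and they vanish there.

By (A2), $\re s_i\le0$ for real $\theta$. So $\re\Sigma_1$ has a maximum at $0$, and
\begin{equation}\label{damp}
\sum_i|\re s_i|=-\re\Sigma_1\le C|\theta|^2.
\end{equation}
It follows that $\re\Sigma_2\le\sum_i(\re s_i)^2\le C|\theta|^4$. Thus the gradient of $\re\Sigma_2$ vanishes at $0$, and
\begin{equation}\label{freq}
\sum_i|s_i|^2=2\sum_i(\re s_i)^2-\re\Sigma_2\le C|\theta|^2.
\end{equation}

Let $Q_\theta$ be the monic polynomial whose roots are the remaining eigenvalues, and put $\tilde g_\theta=Q_\theta(\partial_t)g_\theta$. By the Cayley--Hamilton theorem, $\prod_{i\le m}(\partial_t-s_i)\tilde g_\theta=0$. The number
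\[
\tilde g_\theta^{(p-1)}(0)=\mathbf e_1^\top\cA(\theta)^{p-1}Q_\theta(\cA(\theta))\mathbf e_p
\]
is continuous in $\theta$. At $\theta=0$ it equals $Q_0(0)\ne0$, because $g_0^{(p-1)}\equiv1$.

Now let $\theta\in\Theta_N$ be small and nonzero, so that $\cA(\theta)$ is Hurwitz. Lemma \ref{lem:exp}, applied with all eigenvalues of $\cA(\theta)$, gives $\norm{\tilde g_\theta}\le C\norm{g_\theta}$. Applied with the slow eigenvalues and combined with \eqref{damp} and \eqref{freq}, it gives
\[
c\le|\tilde g_\theta^{(p-1)}(0)|^2\le C|\theta|^2\big\|\tilde g_\theta^{(p-1)}\big\|^2\le C|\theta|^{2p}\norm{\tilde g_\theta}^2.
\]
Hence $\norm{G_\theta}^2\ge c|\theta|^{-2p}$. The theorem follows from \eqref{modes} and \eqref{count}. \qed

\subsection{Proof of Theorem \ref{thm:mom}}

The structure and the gain can be read off \eqref{mom}. We have $K=s^{p-1}Z$, where
\[
Z(s)=\nu^2\Big(1+\frac{p-1}s+\sum_j\frac{\kappa_j}{s+\beta_j}\Big).
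\]
If $\re s\ge0$ and $s\ne0$, then $\re Z\ge\nu^2>0$. Also $K(0,\theta)>0$. So $s^p+K$ has no zero in the closed right half-plane, and \eqref{det} gives (A2).

Put $Y=s^{p-1}G_\theta=1/(s+Z)$. This is a stable real rational function with $sY(s)\to1$ at infinity, so $\frac1\pi\int_\mR\re Y(\ii\omega)\,d\omega=1$. On the imaginary axis $\re Y=|Y|^2\re Z\ge0$. For $0<|\omega|\le3\nu$,
\[
\re Z(\ii\omega)=\nu^2+\sum_j\kappa_j\frac{\beta_j\nu^2}{\beta_j^2+\omega^2}\ge\frac\delta9,\qquad\delta=\delta(\nu).
\]
Therefore
\begin{equation}\label{low}
\frac1{2\pi}\int_{|\omega|\le3\nu}|Y(\ii\omega)|^2d\omega\le\frac9{2\delta}.
\end{equation}
For $|\omega|\ge3\nu$ we have $|Z|\le\nu^2+2\nu^2/|\omega|\le\frac53\nu\le\frac59|\omega|$. In this range $|Y|\le9/(4|\omega|)$ and $|T_\theta|=|ZY|\le4\nu/|\omega|$.

Since $\nu^2\le\delta\le\frac32\nu$, these bounds give $\norm Y^2\le C/\delta$. Using $T_\theta=1-sY$ and \eqref{low} on $|\omega|\le3\nu$, they also give
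\[
\norm{T_\theta}^2\le C(\nu+\nu^2/\delta)\le C.
\]
This proves the theorem for $p=1$, where $G_\theta=Y$.

For $p=2$ we have $G_\theta=Y/s$, so the frequencies $|\omega|\ge\nu/2$ contribute at most $4\norm Y^2/\nu^2$ to $\norm{G_\theta}^2$. For $|\omega|\le\nu/2$,
\[
\re\frac1{G_\theta(\ii\omega)}=\nu^2-\omega^2+\nu^2\sum_j\frac{\kappa_j\omega^2}{\beta_j^2+\omega^2}\ge\frac34\nu^2.
\]
These frequencies contribute at most $C\nu^{-3}\le C/(\nu^2\delta)$. \qed

\subsection{Proofs of Corollaries \ref{cor:few} and \ref{cor:many}}

For $d=1$, the modes $\theta=\pm2\pi k/N$ with $1\le k\le N/2$ have $\nu\ge2k/N$.

Let $p=1$. Since $\delta$ is increasing, $V_N\le C\int_{1/N}^1d\nu/\delta(\nu)$. Put $R=N^{1/(2r+1)}$ and $\beta_0=1$. On $[\beta_j,\beta_{j-1}]$ we have $\delta\ge(\beta_j+\nu^2/\beta_{j-1})/(2r)$, so each of these $r$ intervals contributes at most $\pi rR$ to the integral. On $[1/N,\beta_r]$ we have $\delta\ge\nu^2/(2r\beta_r)$, which contributes at most $2r\beta_rN=2rR$. Hence $V_N\le Cr^2R$.

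For $p=2$, every nonzero mode has $\nu\ge\beta_1$, so $\delta\ge1/(2N)$. By \eqref{count}, $V_N\le CN\,S_2(N)=CN^2$.

For Corollary \ref{cor:many}, every nonzero mode has $\nu\in(2^{-j},2^{1-j}]$ for some $1\le j\le J$. There are at most $C(N2^{-j})^d$ such modes, and each has $\delta\ge\kappa_j2^{-j-1}$. Thus
\[
V_N\le C\sum_{j=1}^J\frac{2^{j(2p-1-d)}}{\kappa_j}=C\Big(\sum_{j=1}^J2^{j(2p-1-d)/2}\Big)^2\le CW(N).\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:free}}

Constants in this subsection and the next depend only on $d$, $q$ and $\overline U$. For a communication-free controller,
\[
K(s,\theta)=\sum_{|l|_\infty\le q}K_l(s)(1-\ee^{\ii l\cdot\theta}),
\]
where the $K_l$ are rational with finite poles among the eigenvalues of $A_0$. Let $\cZ$ consist of these eigenvalues and $0$. Substitute $\xi_i=\tan(\theta_i/2)$ and define
\[
P_s(\xi)=\big(1+s^{-p}K(s,\theta)\big)\prod_{i=1}^d(1+\xi_i^2)^q,\qquad s\notin\cZ.
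\]
This is a polynomial in $\xi$ of degree at most $n=2qd$. Its coefficients are rational in $s$, and $P_s(0)=1$. By (A2) and \eqref{det},
\begin{equation}\label{nozero}
P_s(\xi)\ne0\qquad\text{for }\xi\in\mR^d,\quad\re s>0,\quad s\notin\cZ.
\end{equation}
Let $\Xi_N$ be the set of points $\xi$ that correspond to nonzero $\theta\in\Theta_N\cap(-\pi,\pi)^d$. Since $|G_\theta(s)|\ge|s|^{-p}|P_s(\xi)|^{-1}$,
\begin{equation}\label{VP}
V_N\ge\frac1{2\pi}\int_0^1\omega^{-2p}\,\frac1{N^d}\sum_{\xi\in\Xi_N}|P_{\ii\omega}(\xi)|^{-2}\,d\omega.
\end{equation}

Let $P$ be any complex polynomial on $\mR^d$ of degree at most $n$ with $P(0)=1$. For a unit vector $e\in\mR^d$, write
\[
P(te)=\prod_{i=1}^n\big(1-t\,a_i(P,e)\big),
\]
where some $a_i$ may be zero. Put $\alpha(P,e)=\max_i|a_i(P,e)|$ and $\alpha(P)=\max_e\alpha(P,e)$. Let $h(P)$ be the average of $\sum_i|\im a_i(P,e)|$ over the unit sphere. If $P^{[k]}$ is the homogeneous part of degree $k$, the usual bounds between roots and coefficients read
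\begin{equation}\label{roots}
|P^{[k]}(e)|\le2^n\alpha(P,e)^k,\qquad\alpha(P,e)\le2\max_{1\le k\le n}|P^{[k]}(e)|^{1/k}.
\end{equation}
Fix a finite set $E$ of unit vectors on which no nonzero homogeneous polynomial of degree at most $n$ vanishes identically. By \eqref{roots} and the equivalence of norms,
\begin{equation}\label{finite}
\alpha(P)\le C\max_{e\in E}\alpha(P,e).
\end{equation}

The plan is as follows. Stability forces $h(P_{\ii\omega})$ to be small on average, while a small value of $h$ produces a resonance in \eqref{VP}.

Lemma \ref{lem:effort} provides $s_0\in[1,C]\setminus\cZ$ with $\alpha(P_{s_0})\le C$. The Poisson kernel at $s_0$ is at least $c$ on $[0,1]$. Apply Lemma \ref{lem:harm} with $\varphi(a)=|\im a|$ and average over $e$. This gives
\begin{equation}\label{budget}
\int_0^1h(P_{\ii\omega})\,d\omega\le C.
\end{equation}
Next, for $y>0$, let $\varphi$ be the Green function of $\mC\setminus[-y,y]$ with pole at infinity, extended by zero to $[-y,y]$. Its level set $\{\varphi=t\}$ is the ellipse with semi-axes $y\cosh t$ and $y\sinh t$. Hence $\varphi(a)\le|a|/y$ for all $a$, and $\varphi(a)\ge1$ for $|a|\ge2y$. Lemma \ref{lem:harm} shows that $\{\omega\in[0,1]:\alpha(P_{\ii\omega},e)\ge2y\}$ has measure at most $C/y$. By \eqref{finite}, there is $C_1\ge1$ such that
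\begin{equation}\label{weak}
\big|\{\omega\in[0,1]:\alpha(P_{\ii\omega})>1/\rho\}\big|\le C_1\rho\qquad\text{for all }\rho>0.
\end{equation}

Put $\rho_j=2^{-j}/(2C_1)$. Let $J'$ be the largest $j$ with $\rho_j\ge C_2/N$, where $C_2$ is the constant of Lemma \ref{lem:res}. For large $N$ we have $J'\ge1$ and $2^{J'}\asymp N$. By \eqref{weak}, for $j\ge1$ the set
\[
I_j=\{\omega\in(2^{-j},2^{1-j}]:\alpha(P_{\ii\omega})\le1/\rho_j\}
\]
has measure at least $2^{-j-1}$. Let $H(\omega)=h(P_{\ii\omega})+1+1/(N\omega^2)$. By \eqref{budget}, the integral of $H$ over $[2^{-J'},1]$ is at most $C$. Now \eqref{VP}, Lemma \ref{lem:res} and the Cauchy--Schwarz inequality give
\[
V_N\ge c\sum_{j=1}^{J'}\int_{I_j}\frac{2^{j(2p+1-d)}}{H(\omega)}\,d\omega
\ge c\Big(\sum_{j=1}^{J'}|I_j|\,2^{j(2p+1-d)/2}\Big)^2
\ge c\Big(\sum_{j=1}^{J'}2^{j(2p-1-d)/2}\Big)^2.
\]
The right side is at least $cW(N)$. \qed

\subsection{Supporting lemmas for Theorem \ref{thm:free}}

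\begin{lemma}\label{lem:effort}
There is a real $s_0\in[1,C]\setminus\cZ$ with $\alpha(P_{s_0})\le C$.
\end{lemma}

\begin{proof}
Put $s_*=1+2(2q+1)^d\,\overline U$ and choose $s_0\in[s_*,s_*+1]\setminus\cZ$. The Cauchy--Schwarz inequality for the Laplace transform gives $|T_\theta(s_0)|^2\le\norm{T_\theta}^2/(2s_0)$, and $T_0=0$. By (A3), the average of $|T_\theta(s_0)|^2$ over $\Theta_N$ is at most $\overline U/(2s_0)$.

Let $\Lambda=\frac{2\pi}N\lfloor\frac N{2q+1}\rfloor\{0,\dots,2q\}^d$, taken modulo $2\pi$. Averaging over translations by $\Theta_N$, we find a translate of $\Lambda$ on which $\sum|T_\theta(s_0)|^2\le1/4$. On this translate,
\[
|1+s_0^{-p}K(s_0,\theta)|=|1-T_\theta(s_0)|^{-1}\le2.
\]
In each coordinate the $2q+1$ nodes are at least $\pi/(2q+1)$ apart on the circle. Lagrange interpolation therefore bounds the coefficients of the trigonometric polynomial $1+s_0^{-p}K(s_0,\cdot)$ by $C$. The coefficients of $P_{s_0}$ are then bounded too, and \eqref{roots} finishes the proof.
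\end{proof}

\begin{lemma}\label{lem:harm}
Let $\varphi:\mC\to[0,\infty)$ be continuous, and harmonic off the real axis. For a unit vector $e$, put $\Phi(s)=\sum_i\varphi(a_i(P_s,e))$. Then for real $s_0>0$ outside $\cZ$,
\[
\frac1\pi\int_\mR\Phi(\ii\omega)\frac{s_0}{s_0^2+\omega^2}\,d\omega\le\Phi(s_0).
\]
\end{lemma}

\begin{proof}
The $a_i$ are the roots of the monic polynomial $a\mapsto a^nP_s(e/a)$, whose coefficients are rational in $s$. So $\Phi$ is continuous off $\cZ$. Outside a finite set, the roots can be labeled locally as holomorphic functions of $s$.

In the open right half-plane, no root takes a nonzero real value, by \eqref{nozero}. A nonconstant branch is an open map, so it omits the whole real axis. Hence $\varphi\circ a_i$ is harmonic for every branch, constant or not. Thus $\Phi$ is nonnegative and harmonic in the half-plane minus a finite set.

A superharmonic function that is bounded below extends superharmonically across a finite set \citep[Section 3.6]{ransford}. The extension agrees with $\Phi$ off $\cZ$, by continuity. Let $\phi$ be a continuous, compactly supported function on the imaginary axis that vanishes near $\cZ$ and satisfies $0\le\phi\le\Phi$. By the minimum principle, $\Phi$ dominates the Poisson integral of $\phi$. Let $\phi$ increase to $\Phi$.
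\end{proof}

\begin{lemma}\label{lem:res}
There are $c,C_2>0$, depending only on $n$ and $d$, with the following property. If $P$ has degree at most $n$, $P(0)=1$, $C_2/N\le\rho\le1$ and $\alpha(P)\le1/\rho$, then
\[
\frac1{N^d}\sum_{\xi\in\Xi_N}|P(\xi)|^{-2}\ge\frac{c\,\rho^{d-1}}{h(P)+1+1/(N\rho^2)}.
\]
\end{lemma}

\begin{proof}
For large $N$, every point of the unit ball is within $C_0/N$ of $\Xi_N\cup\{0\}$, where $C_0$ depends only on $d$. This gives a counting principle. If a measurable subset $X$ of the unit ball has distance more than $C_0/N$ from the origin, then at least $cN^d\operatorname{vol}(X)$ points of $\Xi_N$ lie within $C_0/N$ of $X$.

Let $\ell_0\le1/2$ be a small constant, fixed below. Put
\[
\ell=\min\{1/\alpha(P),\ell_0\},\qquad Q(\xi)=P(\ell\xi),\qquad\eta=\ell\,h(P)+\ell+\frac1{N\ell}.
\]
Then $\ell\ge\ell_0\rho$, so it suffices to bound the left side from below by $c\ell^d/\eta$. Once $\ell_0$ is fixed, we take $C_2$ large enough that $\ell/2>C_0/N$. Since $\alpha(Q)\le1$, the coefficients of $Q$ are bounded by $C$. So $Q$ and its gradient are bounded on bounded sets.

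The counting principle for the annulus $\ell/2\le|\xi|\le\ell$ gives the lower bound $c\ell^d$. This is enough if $\eta\ge\ell_0$.

Suppose that $\eta<\ell_0$. Then $\ell<\ell_0$, so $\alpha(Q)=1$. Also $h(Q)=\ell h(P)\le\eta$. The constants below do not depend on $\ell_0$. By \eqref{roots}, some $Q^{[k]}$ with $k\ge1$ has modulus at least $2^{-n}$ at a point of the sphere. It then has modulus at least $2^{-n-1}$ on a cap of measure at least $c$. On this cap $\alpha(Q,e)\ge c_1:=2^{-2n-1}$, again by \eqref{roots}. By Markov's inequality, $\sum_i|\im a_i(Q,e)|\le C\eta$ on at least half of the cap.

For each such direction $e$, one of the numbers $a=a_i(Q,e)$ satisfies $c_1\le|a|\le1$ and $|\im a|\le C\eta$. If $\ell_0$ is small, then $t_e=1/\re a$ satisfies $1\le|t_e|\le2/c_1$. Moreover $|1-t_ea|\le C\eta$, and the other factors of $Q(t_ee)$ are bounded. Hence $|Q(te)|\le C_3\eta$ for $|t-t_e|\le\eta$, with a constant $C_3$. Integration in polar coordinates shows that
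\[
X=\{\xi:\ 1/2\le|\xi|\le3/c_1,\ |Q(\xi)|\le C_3\eta\}
\]
has volume at least $c\eta$.

If $\ell_0\le c_1/3$, the counting principle applies to $\ell X$ and gives at least $c(N\ell)^d\eta$ points of $\Xi_N$. At each of them $|P|\le C_3\eta+C/(N\ell)\le C\eta$. These points contribute at least $c\ell^d/\eta$.
\end{proof}

\section{Proofs of the rates for averaged momentum}

\subsection{Proof of Theorem \ref{thm:avg}}

The structure and the gain can be read off \eqref{avg}. The eigenvalues of $A(\theta)$ are $-\beta_j$ and $-\beta_j\pm\ii\nu$. The transfer function is
\[
K=\frac{p-1}{16}\nu^2+s^{p-1}\Gamma(s),\qquad
\Gamma(s)=\frac1{32}\sum_{j=1}^J\frac{\beta_j^2\nu^2}{\sigma_j(\sigma_j^2+\nu^2)},\qquad\sigma_j=s+\beta_j.
\]
Throughout, $\re s\ge0$ and $0<\nu\le1$.

We first bound $\Gamma$ from above. The three numbers $|\sigma_j|$, $|\sigma_j+\ii\nu|$ and $|\sigma_j-\ii\nu|$ are all at least $\beta_j$, and at most one of them is smaller than $\nu/2$. Their product is thus at least $\beta_j\max\{\beta_j,\nu/2\}^2$. Summing two geometric series gives
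\begin{equation}\label{Gup}
|\Gamma(s)|\le\frac1{32}\sum_j\min\{4\beta_j,\nu^2/\beta_j\}\le\frac\nu4.
\end{equation}

Next let $|s|\le\nu/2$, and write $\sigma_j=a+\ii\omega$ with $a\ge\beta_j$. Then
\[
\re\big(\sigma_j(\sigma_j^2+\nu^2)\big)=a(a^2-3\omega^2+\nu^2)\ge a(a^2+\nu^2/4)>0.
\]
So every term of $\Gamma$ has positive real part. If $\nu\ge2^{-J}$, some $\beta_j$ lies in $[\nu/2,\nu]$. For this $j$, the denominator has real part at least $\nu^3/4$ and modulus at most $5\nu^3$. Hence, for $|s|\le\nu/2$,
\begin{equation}\label{Glow}
\re\Gamma(s)>0,\qquad\text{and}\qquad\re\Gamma(s)\ge c\nu\quad\text{if }\nu\ge2^{-J}.
\end{equation}

Let $p=1$. For $|s|\ge\nu/2$, \eqref{Gup} gives $|s+K|\ge|s|/2$. For $|s|\le\nu/2$, we have $|s+K|\ge\re\Gamma$.

Let $p=2$. For $|s|\ge\nu/2$, \eqref{Gup} gives $|K|\le\frac34|s|^2$, so $|s^2+K|\ge|s|^2/4$. For $|s|\le\nu/16$, it gives $|s^2+s\Gamma|\le\nu^2/32$, so $|s^2+K|\ge\nu^2/32$. In the remaining range,
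\[
|s^2+K|\ge|s|\,\re\Big(s+\frac{\nu^2}{16s}+\Gamma\Big)\ge\frac\nu{16}\re\Gamma.
\]

In both cases \eqref{Glow} shows that $s^p+K$ has no zero in the closed right half-plane, for any $\nu\in(0,1]$. By \eqref{det}, (A2) holds. If $\nu\ge2^{-J}$, the same estimates give $|s^p+K|\ge c(|s|+\nu)^p$. Since $|K|\le\nu(|s|+\nu)^{p-1}$, we obtain
\[
|G_\theta(\ii\omega)|\le\frac C{(|\omega|+\nu)^p},\qquad|T_\theta(\ii\omega)|\le\frac{C\nu}{|\omega|+\nu}.
\]
Squaring and integrating gives \eqref{avgbound}. Every nonzero $\theta\in\Theta_N$ has $\nu\ge2/(N\sqrt d)\ge2^{-J}$, so \eqref{modes} and \eqref{count} complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:cone}}

Let $\mathbf A$ be the closed-loop matrix of the whole network. Its absolute row sums are at most $b'=\max\{2b,1\}$, and it couples only agents within distance $q$ in the maximum norm. Let $g_{kl}(t)$ be the response of $x_k$ to a unit impulse in $w_l$, which is an entry of $\ee^{t\mathbf A}$.

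An impulse applied to all agents at once produces a rigid motion, which no controller observes. Hence
\begin{equation}\label{mass}
\sum_lg_{kl}(t)=t^{p-1}\qquad\text{for every }k.
\end{equation}
Let $t\ge1$ and $R=\lceil6b't\rceil$, and let $\mathcal B_k$ be the set of agents within distance $qR$ of $k$. Only the powers $\mathbf A^i$ with $i>R$ connect $k$ to agents outside $\mathcal B_k$. Therefore
\begin{equation}\label{tail}
\sum_{l\notin\mathcal B_k}|g_{kl}(t)|\le\sum_{i>R}\frac{(b't)^i}{i!}\le\sum_{i>R}\Big(\frac{\ee b't}i\Big)^i\le2^{-R}\le\frac14.
\end{equation}

Let $k'$ be obtained from $k$ by adding $\lfloor N/2\rfloor$ to its first coordinate. There is $c_0>0$, depending only on $q$ and $b$, such that $\mathcal B_k$ and $\mathcal B_{k'}$ are disjoint for $1\le t\le c_0N$. For these $t$, \eqref{mass} and \eqref{tail} give
\[
\sum_{l\in\mathcal B_k}\big(g_{kl}(t)-g_{k'l}(t)\big)\ge t^{p-1}-\frac12\ge\frac{t^{p-1}}2.
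\]
Since $|\mathcal B_k|\le Ct^d$, the Cauchy--Schwarz inequality yields $\sum_l(g_{kl}-g_{k'l})^2\ge ct^{2p-2-d}$. Finally, $(x_k-x_{k'})^2\le2(x_k-x_{\rm av})^2+2(x_{k'}-x_{\rm av})^2$. By the It\^o isometry, for large $N$,
\[
4V_N\ge\frac1{N^d}\sum_k\int_0^\infty\sum_l\big(g_{kl}(t)-g_{k'l}(t)\big)^2dt\ge c\int_1^{c_0N}t^{2p-2-d}\,dt\ge cS_{2p-1}(N).\qquad\qed
\]

\section{A Useful Lemma}

The following inequalities are of a classical type for exponential sums \citep[see][]{borwein}. We include a proof.

\begin{lemma}\label{lem:exp}
Let $s_1,\dots,s_m$ have negative real parts, and put $\tau=2\sum_i|\re s_i|$. Every solution of $\prod_i(\partial_t-s_i)g=0$ satisfies
\[
|g(0)|^2\le\tau\norm g^2,\qquad\norm{g'}\le\big(\max_i|s_i|+\tau\big)\norm g,
\]
where the norm is that of $L^2(0,\infty)$.
\end{lemma}

\begin{proof}
The solutions form an $m$-dimensional subspace of $L^2(0,\infty)$. Differentiation acts on it as an operator $\mathcal D$ with eigenvalues $s_i$. Put $\mathcal M=-(\mathcal D+\mathcal D^*)$. Integration by parts gives $\langle\mathcal Mg,g\rangle=|g(0)|^2$. So $\mathcal M$ is positive semidefinite with trace $\tau$, which proves the first inequality.

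Choose an orthonormal basis in which $\mathcal D$ is upper triangular. Its diagonal part has norm $\max_i|s_i|$. Its strictly upper part agrees with that of $-\mathcal M$, and so has Frobenius norm at most $\tau$. This proves the second inequality.
\end{proof}

\end{document}
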